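# A short proof of the reverse Bonami-Beckner inequality for sparse functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In noisy population recovery one must learn a distribution on $k$ unknown strings in $\{0,1\}^n$, from samples whose bits are flipped independently with probability $(1-\mu)/2$. Lovett and Zhang solved this problem in time $\mathrm{poly}(k^{\log\log k},n,1/\varepsilon)$, by proving that noise shrinks the $L_1$ norm of a $k$-sparse function by a factor of at most $k^{O(\log\log k+\log 1/\mu)}$. We give a one-page proof of their inequality, using an induction on the dimension and the Cauchy-Schwarz inequality. The proof gives the better factor $k^{9+5\log(1/\mu)}$, whose exponent is optimal up to a constant factor. It leads to a recovery algorithm with running time $\mathrm{poly}(k^{\log(2/\mu)},n,1/\varepsilon)$.

## 1 Introduction

Suppose that a survey asks $n$ yes/no questions, and that each participant protects their privacy by reversing every answer with probability close to one half. A single form then reveals little about any one answer. If the population contains only a few different answer patterns, can these patterns and their frequencies still be found efficiently?

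This is the noisy population recovery problem, studied by Kearns et al. [KMR+94] and by Dvir et al. [DRWY12]. Formally, let $\pi$ be an unknown distribution on $\{0,1\}^n$ supported on at most $k$ strings, and let $0<\mu<1$. A noisy sample is produced in two steps:

- Draw $x$ from $\pi$.
- Output $x+e$ (mod 2), where the bits of $e$ are independent and each equals 1 with probability $(1-\mu)/2$.

Given $k$, $\mu$ and $0<\varepsilon<1$, the learner must output a list containing every string of probability at least $\varepsilon$, and estimate the probability of each listed string to within $\varepsilon$.

For fixed $\mu$, Wigderson and Yehudayoff [WY12] achieved running time $\mathrm{poly}(k^{\log k},n,1/\varepsilon)$, and Lovett and Zhang [LZ14] reduced $k^{\log k}$ to $k^{\log\log k}$. De, Saks and Tang [DST16] then achieved $\mathrm{poly}((k/\varepsilon)^{\tilde O(1/\mu^4)},n)$. The purpose of this paper is to give a simpler proof, which also turns out to give a better bound. Logarithms are in base 2 throughout.

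**Theorem 1.1.** *For $k\ge2$ and $0<\mu<1$, noisy population recovery can be solved with probability at least $2/3$ in time $\mathrm{poly}(k^{\log(2/\mu)},n,1/\varepsilon)$. The polynomial does not depend on $\mu$.*

The heart of the matter is that noise cannot make two different sparse distributions look alike. Let $(T_\mu f)(x)=\mathbb E_e[f(x+e)]$ with $e$ as above, and let $\|f\|_1=\sum_x|f(x)|$. The main theorem of Lovett and Zhang [LZ14, Theorem 1.2] states that every $f$ with support of size $k$ satisfies
$$\|T_\mu f\|_1\ge k^{-O(\log\log k+\log1/\mu)}\|f\|_1 .$$
We prove it with a constant in place of $\log\log k$.

**Theorem 1.2.** *If $f:\{0,1\}^n\to\mathbb R$ is nonzero on at most $k$ points and $0<\mu<1$, then*
$$\|T_\mu f\|_1\ge k^{-9-5\log(1/\mu)}\|f\|_1 .$$

For $\mu$ bounded away from 1, this is the bound $k^{-O(\log 1/\mu)}$ requested in [LZ14, Problem 4.1]. Both terms in the exponent are needed, as we note in Section 5.

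**Related works.** The proof in [LZ14] divides the support into points near to and far from a heaviest point. It suppresses the far points with a decoding region and Chernoff bounds, and truncates to a Hamming ball. On that ball it builds a low degree interpolating polynomial by a two-parameter recursion, and finally it optimizes the radius. The proof in [DST16] keeps the decoding region and the truncation. It replaces the interpolation by an attenuated Möbius inversion, which relies on the robust local inverse theorem of Moitra and Saks [MS13]. Its exponent is polynomial in $1/\mu$, so it does not recover the bound of [LZ14] when $\mu$ is small. Our proof needs no decoding region, truncation, interpolating polynomial or local inverse.

Several ideas are inherited. Recursing on the smaller half of the support is used in [WY12] and in [LZ14, Proposition 3.9]. Sums over supersets with geometric weights, balanced against decay in the Hamming weight, appear in [DST16]. Lemma 3.2 is a form of the observation in [LZ14, Section 3.1] that undoing the noise in one coordinate costs a factor $1/\mu$. A similar one-variable estimate, together with the decay of half moments, is used by Latała [Lat14] to bound $L_1$ norms of combinations of products of independent random variables. What we believe to be new is Lemma 3.1, and its application to each outcome of the noise separately.

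**Proof overview.** By inclusion-exclusion, any function $g$ satisfies
$$|g(0)|\le\sum_{S}\Big|\sum_{x\supseteq S}g(x)\Big|.$$
We show that if $g$ is $k$-sparse, then the term indexed by $S$ may be damped by $s^{|S|}$ at a total cost of only $(2/s)^{\log k}$ (Lemma 3.1). We apply this to $f$ multiplied by the likelihood ratios of a random noise pattern. Each inner sum is then controlled by $\|T_\mu f\|_1$ (Lemma 3.2). Fractional moments of likelihood ratios decay exponentially in the Hamming weight, so for small $s$ the damped sum is bounded independently of $n$.

**Paper organization.** Section 2 rewrites $\|T_\mu f\|_1$ as an expectation, and Section 3 proves Theorem 1.2. The passage from the inequality to an algorithm is treated in [LZ14] by reference to earlier work; Section 4 supplies a full proof of it. Section 5 contains two examples and two questions.

## 2 Preliminaries

We identify $x\in\{0,1\}^n$ with the set $\{i:x_i=1\}$, and write $|x|$ for its size. A function is *$k$-sparse* if its support has at most $k$ points. Put $\alpha=(1+\mu)/2$ and $\beta=(1-\mu)/2$. The noise has distribution $D_\mu(e)=\alpha^{n-|e|}\beta^{|e|}$, and $(T_\mu f)(y)=\sum_xf(x)D_\mu(x+y)$.

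Draw $y\sim D_\mu$. Let $Z_i=\beta/\alpha$ if $y_i=0$, and $Z_i=\alpha/\beta$ if $y_i=1$. The variables $Z_i$ are independent, and
$$\mathbb E Z_i=1,\qquad \mathbb E\sqrt{Z_i}=2\sqrt{\alpha\beta}=\sqrt{1-\mu^2}.\tag{1}$$
The product $Z^x=\prod_{i\in x}Z_i$ equals the likelihood ratio $D_\mu(x+y)/D_\mu(y)$. Therefore
$$\|T_\mu f\|_1=\mathbb E\Big|\sum_xf(x)Z^x\Big|.\tag{2}$$

## 3 Lower bounding the norm after noise

The proof rests on two lemmas. The first is the damped form of inclusion-exclusion, and does not involve noise.

**Lemma 3.1.** *If $g:\{0,1\}^n\to\mathbb R$ is $k$-sparse and $0<s<1$, then*
$$(s/2)^{\log k}\,|g(0)|\le\sum_{S\subseteq[n]}s^{|S|}\Big|\sum_{x\supseteq S}g(x)\Big|.$$

The second compares partial sums in (2) with the whole sum.

**Lemma 3.2.** *For $f:\{0,1\}^n\to\mathbb R$ and $S\subseteq[n]$, let $F_S=\sum_{x\supseteq S}f(x)Z^x$. Then*
$$\mathbb E|F_S|\le\mu^{-|S|}\|T_\mu f\|_1.$$

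Their proofs are in Sections 3.1 and 3.2. We first deduce the theorem.

*Proof of Theorem 1.2.* Let $f\neq0$. Since $T_\mu$ commutes with translations, we may translate and scale $f$ so that $|f(0)|=1=\max_x|f(x)|$. Then $\|f\|_1\le k$. Let $X$ be the support of $f$, and define $s\in(0,1)$ by $s^{3/4}=\mu^{5/2}/4$.

For each outcome of $Z$, apply Lemma 3.1 to $g(x)=f(x)Z^x$. As $t^{3/4}$ and $t^{1/4}$ are subadditive on $t\geq 0$, and $|f|\le1$, we get
$$(s/2)^{\frac34\log k}\le\sum_Ss^{\frac34|S|}|F_S|^{3/4}\le\sum_Ss^{\frac34|S|}|F_S|^{1/2}\sum_{x\in X,\ x\supseteq S}(Z^x)^{1/4}.\tag{3}$$
By Cauchy-Schwarz, Lemma 3.2 and (1),
$$\mathbb E\big[|F_S|^{1/2}(Z^x)^{1/4}\big]\le\|T_\mu f\|_1^{1/2}\,\mu^{-|S|/2}\,(1-\mu^2)^{|x|/4}.$$
Take expectations in (3), and sum first over $S\subseteq x$. Since $s^{3/4}\mu^{-1/2}=\mu^2/4$, this gives
$$(s/2)^{\frac34\log k}\le\|T_\mu f\|_1^{1/2}\sum_{x\in X}\Big[(1+\mu^2/4)(1-\mu^2)^{1/4}\Big]^{|x|}\le k\,\|T_\mu f\|_1^{1/2},$$
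because the bracket is at most $e^{\mu^2/4}e^{-\mu^2/4}=1$. Finally, $(s/2)^{3/2}\ge\mu^5/64$, so squaring yields
$$\|T_\mu f\|_1\ge k^{-2}(\mu^5/64)^{\log k}=k^{-8-5\log(1/\mu)}\ge k^{-9-5\log(1/\mu)}\|f\|_1.\qquad\square$$

### 3.1 Proof of Lemma 3.1

Define
$$A(g)=\sum_Ss^{|S|}\Big|\sum_{x\supseteq S}g(x)\Big|,\qquad B(g)=\sum_x(1-s)^{|x|}|g(x)|.$$
Both are seminorms, and $B(g)\ge|g(0)|$. We prove by induction on $n$ that for every real $k>0$ and every $k$-sparse $g$,
$$A(g)\ge c\,B(g),\qquad\text{where }c=(s/2)^{\log k}.$$
If $n=0$ then $A(g)=B(g)$. This suffices, since either $g=0$, or $k\ge1$ and hence $c\le1$.

For $n\ge1$, let $g_0,g_1$ be the restrictions of $g$ to $x_n=0$ and $x_n=1$, and let $h=g_0+g_1$. Splitting the sums according to the last coordinate gives
$$A(g)=A(h)+sA(g_1),\qquad B(g)=B(g_0)+(1-s)B(g_1).$$
The function $h$ is $k$-sparse, and $g_j$ is $(k/2)$-sparse for some $j\in\{0,1\}$. By induction, $A(h)\ge cB(h)$ and $sA(g_j)\ge2cB(g_j)$.

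If $j=1$, use $B(h)\ge B(g_0)-B(g_1)$ to get
$$A(g)\ge c\big(B(h)+2B(g_1)\big)\ge cB(g).$$
If $j=0$, use $A(g_1)\ge A(g_0)-A(h)$ and then $B(h)\ge B(g_1)-B(g_0)$ to get
$$A(g)\ge(1-s)A(h)+sA(g_0)\ge c\big((1-s)B(h)+2B(g_0)\big)\ge cB(g).\qquad\square$$

### 3.2 Proof of Lemma 3.2

By (2), $\mathbb E|F_\emptyset|=\|T_\mu f\|_1$. So it is enough to show that $\mathbb E|F_S|\ge\mu\,\mathbb E|F_{S\cup\{i\}}|$ for $i\notin S$. Fix all variables except $Z_i$. Then $F_S=a+bZ_i$ and $F_{S\cup\{i\}}=bZ_i$ for some reals $a,b$. Since $\alpha,\beta\le1$ and $\alpha^2-\beta^2=\mu$,
$$\begin{aligned}\mathbb E|a+bZ_i|&=|\alpha a+\beta b|+|\beta a+\alpha b|\\&\ge\big|\alpha(\beta a+\alpha b)-\beta(\alpha a+\beta b)\big|=\mu|b|=\mu\,\mathbb E|bZ_i|.\qquad\square\end{aligned}$$

## 4 Recovering the population

This section deduces Theorem 1.1, using Theorem 1.2 as a black box. Following [DRWY12], we grow a list of candidates one coordinate at a time. The support may contain strings too light to detect, so we prune the list by a rank test, in the spirit of subspace methods such as [Sch86]. Arithmetic operations are counted at unit cost.

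Set $\nu=\mu/2$ and $\gamma=(2k)^{-19-10\log(1/\nu)}$. Given a nonempty list $L\subseteq\{0,1\}^n$ with $|L|\le2k$, define
$$Q(y)=\sum_{z\in L}D_\nu(y+z),\qquad\psi(y)=\Big(\frac{D_\nu(y+z)}{Q(y)}\Big)_{z\in L},\qquad v(x)=\mathbb E_{e\sim D_\nu}\psi(x+e).$$
Both $\psi(y)$ and $v(x)$ are probability vectors in $\mathbb R^L$. Let $H$ be the matrix with columns $v(z)$, $z\in L$. View $u\in\mathbb R^L$ as a $2k$-sparse function. Since $\sum_yQ(y)\le2k$, Cauchy-Schwarz and Theorem 1.2 give
$$u^{\mathsf T}Hu=\sum_y\frac{(T_\nu u)(y)^2}{Q(y)}\ge\frac{\|T_\nu u\|_1^2}{2k}\ge\gamma\|u\|_1^2.\tag{4}$$
Let $m=\mathbb E_{x\sim\pi}[v(x)]$ and $M=\mathbb E_{x\sim\pi}[v(x)v(x)^{\mathsf T}]$. We measure errors in the Euclidean norm for vectors and the operator norm for matrices.

**Claim 4.1.** *One can estimate $H$, $m$ and $M$ to within $\delta$ in time $\mathrm{poly}(n,k,1/\delta)$, with failure probability at most $1/(6n)$.*

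*Proof.* We turn one sample into two noisier ones, a device known as cloning [BBH19]. Given a sample $y=x+e$, draw pairs $(a_i,a_i')$ independently for each $i$, taking the values $00,01,10,11$ with probabilities
$$\frac{2+\nu^2}4,\quad\frac{1-\nu^2}4,\quad\frac{1-\nu^2}4,\quad\frac{\nu^2}4 .$$
The signs $(-1)^{e_i+a_i}$ and $(-1)^{e_i+a_i'}$ each have mean $\nu$, and their product has mean $\nu^2$, so they are independent. Thus $e+a$ and $e+a'$ are independent with distribution $D_\nu$. It follows that $\psi(y+a)$ has mean $m$, and $\psi(y+a)\psi(y+a')^{\mathsf T}$ has mean $M$. The columns of $H$ are means of vectors that we can sample ourselves. All entries lie in $[0,1]$, so empirical averages suffice by Hoeffding's inequality. $\square$

**Lemma 4.2.** *Given $L$ as above and $0<\eta<1$, one can find $L'\subseteq L$ of size at most $k$ that contains every $z\in L$ with $\pi(z)\ge\eta$. This takes time $\mathrm{poly}(n,k,1/\eta,1/\gamma)$ and fails with probability at most $1/(6n)$.*

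*Proof.* Let $\delta=\eta\gamma^2/3$. Using Claim 4.1, estimate to within $\delta$ the least eigenvalue of each matrix
$$M_z=M-\eta\,v(z)v(z)^{\mathsf T},\qquad z\in L.$$
Put $z$ in $L'$ if its estimate is at least $-\delta$. If $\pi(z)\ge\eta$ then $M_z$ is positive semidefinite, so $z\in L'$.

Suppose that $|L'|>k$. Then some $u$ supported on $L'$, with $\|u\|_2=1$, is orthogonal to $v(x)$ for all $x$ in the support of $\pi$. For $z\in L'$ we have $-\eta\langle u,v(z)\rangle^2=u^{\mathsf T}M_zu\ge-2\delta$, and so $|\langle u,v(z)\rangle|<\gamma$. Hence
$$u^{\mathsf T}Hu=\sum_{z\in L'}u_z\langle u,v(z)\rangle<\gamma\|u\|_1\le\gamma\|u\|_1^2,$$
contradicting (4). $\square$

*Proof of Theorem 1.1.* Let $\eta=\varepsilon\gamma/(6k)$, and let $L_0$ consist of the empty string. For $j=1,\dots,n$, obtain $L_j$ by applying Lemma 4.2 to the list $L_{j-1}\times\{0,1\}$ and the marginal of $\pi$ on the first $j$ coordinates, which is again $k$-sparse. By induction, $|L_j|\le k$ and $L_j$ contains every prefix of length $j$ with probability at least $\eta$. In particular $L_j$ is nonempty, as $\eta\le1/k$.

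Now take $L=L_n$, and let $p$ be the restriction of $\pi$ to $L$. Every string outside $L$ has probability less than $\eta<\varepsilon$, so $m-Hp=\sum_{x\notin L}\pi(x)v(x)$ has norm at most $k\eta$. Compute estimates $\tilde H,\tilde m$ with error at most $\eta$. Then
$$\|\tilde m-\tilde Hp\|_2\le(k+2)\eta\le\varepsilon\gamma/2.$$
By (4), the singular values of $\tilde H$ are at least $\gamma-\eta\ge\gamma/2$. So $\tilde H^{-1}\tilde m$ is within $\varepsilon$ of $p$, and we output it together with $L$. The total failure probability is at most $(n+1)/(6n)\le1/3$. The running time is $\mathrm{poly}(n,k,1/\varepsilon,1/\gamma)$, and $1/\gamma=k^{O(\log(2/\mu))}$. $\square$

## 5 Open problems

Two examples show that the exponent in Theorem 1.2 has the right order. First, the parity function on $\log k$ bits satisfies $T_\mu f=k^{-\log(1/\mu)}f$. Second, let $f(0)=1$, and let $f=-1/(k-1)$ on $k-1$ strings of weight one and $f=0$ elsewhere. Then $\|f\|_1=2$, while (2) gives
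$$\|T_\mu f\|_1=\mathbb E\Big|1-\frac1{k-1}\sum_{i<k}Z_i\Big|\le\sqrt{\frac{\mathrm{Var}(Z_1)}{k-1}}.$$
So the additive constant in the exponent cannot be removed, however close $\mu$ is to 1. We do not know whether parity gives the true coefficient of $\log(1/\mu)$.

**Problem 5.1.** *Does every $k$-sparse $f$ satisfy $\|T_\mu f\|_1\ge k^{-O(1)-\log(1/\mu)}\|f\|_1$?*

Our argument does not produce a large Fourier coefficient of low degree. It therefore leaves unanswered the following question of Lovett and Zhang [LZ14, Problem 4.2].

**Problem 5.2.** *For $k$-sparse $f$, must some set $S$ of size $O(\log k)$ satisfy $\big|\sum_xf(x)(-1)^{|x\cap S|}\big|\ge k^{-O(1)}\|f\|_1$?*
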